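\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{AVERAGING THE FAST MULTIPOLE METHOD OVER RANDOM OCTREES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The fast multipole method (FMM) treats one configuration of $N$ particles in $\mathcal O(N)$ operations. For a random configuration one usually wants an ensemble average, and sampling needs about $\varepsilon^{-2}$ configurations to reach accuracy $\varepsilon$. We show that the average can be taken inside the FMM. Suppose that the strengths of the particles come from a random cascade with computable moments, and that the kernel is translation invariant and has geometrically convergent polynomial expansions. Then a deterministic algorithm approximates the averaged multiple scattering term of order $q$ in time polynomial in $\log N$, and subexponential in $q$ and in the expansion order.

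As a consequence, two problems can be solved in $\varepsilon^{-o(1)}$ bit operations. The first is to compute the mean amplitude and the mean cross section of a penetrable random fractal in $\R^3$, at fixed frequency and strength. The fractal may be lossless and its cells may touch. Its cascade must conserve mass and obey a uniform mass bound with exponent greater than one. The second is to compute the effective conductivity of $\Z^D$ with independent, identically distributed, uniformly elliptic conductances of known law. In three dimensions both costs are at most $\exp\big((\log 1/\varepsilon)^{12/13+o(1)}\big)$. The results are asymptotic, and no implementation is reported.

\section*{Key words}
Fast multipole method, random fractal, octree, multiple scattering, stochastic homogenization, subpolynomial complexity

\section{Introduction}

Many N-body problems in acoustics, electrostatics and materials science lead to a linear system
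\begin{equation}\label{system}
u_i=u^{\rm in}_i+\sum_{j=1}^N K(x_i-x_j)\,\xi_j\,u_j ,
\end{equation}
where $K$ is a kernel and $\xi_j$ is the strength of the particle at $x_j$. The fast multipole method of Greengard and Rokhlin \cite{GR} applies the matrix of \eqref{system} in $\mathcal O(N)$ operations. Its black-box version \cite{FD} needs only polynomial approximations of $K$. Pouransari and Darve \cite{PD} studied the method on fractal sets, with models of the universe and fractal antennas in mind. They gave a proof of linear complexity for every distribution, and described the limit $N\to\infty$ by an infinite \emph{super octree}. They also observed that the cost is governed mainly by one statistic of that tree: the mean number $2^d$ of occupied children of a node, where $d$ is the dimension of the set.

When a set is specified by the statistics of its tree, no single configuration is of special interest, and $N$ is only a discretization parameter. The question is then the cost of computing the \emph{ensemble average} of the response to accuracy $\varepsilon$. The problem of averaging \eqref{system} goes back to Foldy \cite{Foldy} and Lax \cite{Lax}. Previous work offers three approaches.
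\begin{enumerate}
\item \emph{Sampling.} One solves \eqref{system} for many configurations. Integral equation solvers for a single fractal, such as \cite{CC,LNS}, have a cost at least linear in the number of cells, and the statistical error calls for about $\varepsilon^{-2}$ samples. For the effective conductivity of a random lattice, Mourrat \cite{Mourrat} reached a total cost of essentially $\varepsilon^{-2}$. He also showed that this is essentially optimal for methods that only observe the coefficient field.
\item \emph{Series and closures.} One averages the multiple scattering (Born) series term by term. The classical closures \cite{Foldy,Lax,Martin} retain only part of the series. To reach accuracy $\varepsilon$ one needs all terms up to an order $q$ proportional to $\log(1/\varepsilon)$. Enumerating the possible clusters of $q$ particles takes time at least exponential in $q$, which is again a power of $1/\varepsilon$.
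\item \emph{Repetition.} Tensor train methods obtain costs or ranks that are polylogarithmic in $N$ for translation invariant or periodic structures \cite{CRZ,KORS}. A realization of a random tree has no such structure. Only its law repeats.
\end{enumerate}

In this paper we show that repetition in law is enough to bring the cost below every power of $1/\varepsilon$. Write $p=\log_2(1/\varepsilon)$. In all our results, the moments of the law are assumed to be computable in polynomial time.

In \S\ref{setting} we introduce random cascades on a tree of depth $n$ in dimension $D$, and state the main result, Theorem~\ref{main}. For a translation invariant kernel with the usual FMM expansions, the averaged Born term of order $q$ can be evaluated with expansion order $P\ge q$ in
\[
n^{C}\exp\big(CP^{\theta}\log^2P\big)\ \text{ bit operations},\qquad \theta=\frac{4D}{4D+1}<1 .
\]

The proof is in \S\ref{proof}. The term of order $q$ is a sum over walks with $q$ visits. We cut space where the walk has few visits, choosing each cut from a coarse histogram, so that every walk is counted exactly once. A long-range kernel may jump across such a cut as many as $q$ times. However, most of the resulting pieces of the walk begin and end in large cells with multipoles of low degree. Pieces with the same ends are interchangeable, and it is enough to count them.

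In \S\ref{summation} we sum the series beyond its radius of convergence. In \S\ref{fractal} we treat the equation $(-\Delta-k^2+g\mu)u=0$ in $\R^3$, where $\mu$ is the probability measure of a random super octree, and $k$ and the passive strength $g$ are fixed. We assume that every cell of side $\ell$ has mass $\mathcal O(\ell^\sigma)$ for some $\sigma>1$, uniformly over the ensemble. Every fixed moment of the scattering amplitude can then be computed in $\exp(Cp^{12/13}\log^2p)$ bit operations (Theorem~\ref{thmfractal}). The exponent $12/13$ does not depend on the dimension of the fractal.

In \S\ref{lattice} the tree is full and only its leaves are random. We compute the effective conductivity of $\Z^D$, with i.i.d.\ conductances bounded above and below, in $\exp(Cp^{\theta}\log^3p)$ bit operations (Theorem~\ref{thmlattice}). This is consistent with the lower bound of \cite{Mourrat}, because our algorithm reads the law and draws no samples. To our knowledge, no algorithm of cost $\varepsilon^{-o(1)}$ was known for either problem.

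The closest algorithmic precedent that we know is due to Zbarsky \cite{Zbarsky}. He counts self-avoiding walks of length $q$ in subexponential time by cutting along planes that are crossed few times. Cuts with few crossings also underlie Arora's quadtree algorithms \cite{Arora}. In our setting no such cut need exist, and the walk may spread over $n$ scales. The summation step is Barvinok's \cite{Barvinok}. The unique continuation argument in \S\ref{fractal} follows an idea of Sawyer \cite{Sawyer}, and \S\ref{lattice} uses an estimate of Gloria and Otto \cite{GO}.

\section{Multiple scattering on a random tree}\label{setting}

Fix $D\ge2$, and let $n\ge2$. The \emph{sites} are the $N=2^{Dn}$ points of $Z=\{0,\dots,2^n-1\}^D$. A \emph{node} of side $\ell$ is a set $Q=a_Q+\{0,\dots,\ell-1\}^D\subseteq Z$, where $\ell$ is a power of two and $a_Q\in\ell\Z^D$. The nodes form a $2^D$-tree, whose leaves we identify with the sites. To allow matrix kernels, each site carries $S$ \emph{components}, and we put $X=Z\times\{1,\dots,S\}$.

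\begin{definition}[cascade]
Every node $Q$ carries a real random vector $W_Q$. It has one entry for each child of $Q$, or one entry for each component if $Q$ is a site. These vectors are independent, and the law of $W_Q$ depends only on the side of $Q$. The \emph{strength} $\xi(x,s)$ is the product of the entries met along the path from the root to $(x,s)$.
\end{definition}

The entries of one vector may be dependent, and a zero entry makes the corresponding child empty. The definition includes Mandelbrot's cascades and fractal percolation \cite{Mandelbrot,KP}. It also includes i.i.d.\ strengths, for which only the sites are random.

\begin{definition}[admissible kernel]\label{admissible}
Fix an integer $\kappa\ge1$. Two nodes are \emph{separated} if they are distinct sites, or if their distance is at least $\kappa$ times the larger side. An $S\times S$ matrix kernel $K(x-y)$ is \emph{admissible}, with majorant $K^+$, if $|K|\le K^+$ and, for all separated nodes $Q,Q'$,
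\begin{equation}\label{expansion}
K(x-y)=\sum_{b\ge0}K_b^{Q,Q'}(x,y),\qquad |K_b^{Q,Q'}(x,y)|\le4^{-b}K^+(x-y)\qquad(x\in Q,\ y\in Q').
\end{equation}
Here $K_b^{Q,Q'}$ is a polynomial of total degree at most $b$ in $(x-a_Q,\,y-a_{Q'})$, whose coefficients depend only on the two sides and on $a_Q-a_{Q'}$. The inequalities are entrywise.
\end{definition}

For two distinct sites one simply takes $K_0=K$. Fix $r\ge1$, and let $\varphi_1,\psi_1,\dots,\varphi_r,\psi_r$ be functions on $X$ that are polynomials of degree at most $P$ on each component. We regard $K$ as a matrix indexed by $X$, and $\xi$ as a diagonal matrix.

\begin{definition}[Born coefficients]
The numbers $B_q$ are defined by the formal power series
\begin{equation}\label{F}
F(\tau)=\E\prod_{i=1}^r\varphi_i^{T}\,\tau\xi\,(I-\tau K\xi)^{-1}\psi_i=\sum_{q\ge1}B_q\tau^q .
\end{equation}
\end{definition}

For $r=1$ and $\tau=1$ this is the mean response of \eqref{system} to the incident field $\psi_1$. Larger $r$ gives higher moments.

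A \emph{walk} is a nonempty finite sequence in $X$. Its terms are its \emph{visits}, always counted with multiplicity, and two consecutive terms form a \emph{step}. Expanding \eqref{F} gives
\begin{equation}\label{walks}
B_q=\sum_{\gamma}\ \E\Big[\prod_{\text{visits }z}\xi(z)\Big]\prod_{i=1}^r\varphi_i(\gamma_i^{\rm first})\psi_i(\gamma_i^{\rm last})\prod_{\text{steps }(z,z')}K(z,z'),
\end{equation}
where $\gamma=(\gamma_1,\dots,\gamma_r)$ ranges over the tuples of walks with $q$ visits in total. Let $B_q^+$ be the same sum with $|\xi|$, $|\varphi_i|$, $|\psi_i|$ and $K^+$.

The \emph{data} of the problem are $K(0)$, the mixed moments of order at most $P$ of each $W_Q$, and the coefficients of $\varphi_i$, $\psi_i$ and $K_b^{Q,Q'}$ for $b\le P$. We call them \emph{computable} if each has modulus at most $2^{{\rm poly}(n,P)}$ and can be found within $2^{-w}$ in time ${\rm poly}(n,P,w)$. The letter $C$ denotes constants that depend only on $D,S,r,\kappa$ and these polynomials. In later sections, $C$ may also depend on the quantities declared fixed there.

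\begin{theorem}[averaged FMM]\label{main}
Let $\xi$ be a cascade and $K$ an admissible kernel, with computable data. Let $P\ge2$, $1\le q\le P$ and $\theta=4D/(4D+1)$. A deterministic algorithm computes $\widetilde B_q$ with
\[
|\widetilde B_q-B_q|\le2^{q-P}B_q^++2^{-P}
\]
in $n^C\exp(CP^\theta\log^2P)$ bit operations.
\end{theorem}

\section{Proof of subexponential complexity}\label{proof}

We first attach a dissection of space to each tuple of walks. We then define the partial sums that the algorithm stores, and count them. Finally we show that they are related by three operators, which are the averaged forms of M2M, M2L and P2P. Throughout this section
\[
m=\max\big(100\kappa,\ \lceil P^{1/(4D+1)}\rceil\big),
\]
and $\rho$ is the least power of two with $\rho\ge\kappa(q+1)$.

\subsection{The dissection}

\begin{definition}[histogram]
A \emph{histogram} $H$ is a nonempty family of disjoint nodes with positive integer counts, whose sum is at most $q$. A multiset of visits \emph{realizes} $H$ if all the visits lie in nodes of $H$, and each node receives exactly its count.
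\end{definition}

Given such visits, to \emph{refine} a node to side $\ell$ is to replace it by its visited subnodes of side $\ell$, with their counts. To \emph{split} $H$ is to divide its nodes into two histograms, which are then treated separately.

Let $h$ be a power of two. An \emph{$h$-layer} in direction $j$ is a set $\{x:ih\le x_j<(i+1)h\}$ with $i\in\Z$. A \emph{slab} is a union of $2\kappa+1$ consecutive $h$-layers. The \emph{span} of $H$ in direction $j$ is the number of $h$-layers from the first to the last one that meets $H$. A \emph{stage} consists of a scale $h$, a histogram $H$, and possibly one marked slab.

\begin{definition}[dissection]\label{rule}
The dissection of a multiset of $q$ visits starts at the \emph{initial stage}, where $h=2^n$ and $H$ is the root with count $q$. At each stage, put $h'=\max(1,h/\rho)$ and apply the first applicable rule.
\begin{enumerate}
\item If a slab is marked, split $H$ as follows and remove the mark. If $h\ge\rho$, split at the first run of $\kappa$ consecutive empty $h'$-layers inside the central $h$-layer of the slab. If $h<\rho$, split at the lower boundary of that central layer.
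\item If $H$ is a single site, stop.
\item If $H$ has nodes of side $2h$, refine them to side $h$.
\item If some span $L$ exceeds $m$, take the first such direction and number its layers $1,\dots,L$. Among the slabs made of layers with numbers in $(L/3,2L/3]$, mark the first one with the least total count. Refine all nodes in that slab to side $h'$.
\item If $h>1$, replace $h$ by $h/2$.
\item Split off the lexicographically first site of $H$.
\end{enumerate}
\end{definition}

The action taken depends only on the stage. The positions of the visits enter only through the counts produced by a refinement.

\begin{lemma}[properties of the dissection]\label{dissection}
The dissection is well defined and ends with single sites. Nodes on opposite sides of a split are separated. At every stage, all spans are at most $2m$, and all sides lie between $h/\rho$ and $2h$. The nodes of side less than $h$, which we call \emph{small}, contain at most $C(P/m)\log P$ visits.
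\end{lemma}

\begin{proof}
Rule 5 is applied only when all sides are at most $h$ and all spans are at most $m$. This gives the upper bounds $2h$ and $2m$. Every refinement produces sides at least $h'$, and $h'$ never increases, which gives the lower bound. Under rules 1 and 4 all sides are at most $h$, so each node lies in a single $h$-layer.

Consider rule 1. If $h\ge\rho$, the central layer consists of $\rho\ge\kappa(q+1)$ layers of thickness $h'$, and at most $q$ of them are occupied. Hence an empty run exists. Now take two nodes on opposite sides of the split. If both lie in the slab, they have side $h'$, and they are either distinct sites or at distance at least $\kappa h'$. Otherwise at least $\kappa$ full $h$-layers lie between them. In both cases they are separated. Under rule 6 all nodes are sites, so they are separated too.

Consider rule 4. Since $L>m\ge100\kappa$, the middle third contains at least $m/(20\kappa)$ disjoint slabs. The marked slab therefore contains at most $20\kappa q/m$ visits. The split that follows has two nonempty parts, each of span at most $2L/3$ in the chosen direction. As $(2/3)^2\cdot2m<m$, rule 4 is applied at most $2D$ times per scale along any branch. In particular, the dissection terminates.

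A node that is small at scale $h$ was created by rule 4 at a scale $h_1$ with $h\le h_1<\rho h$. There are at most $\log_2\rho\le C\log P$ such scales, and each contributes at most $2D\cdot20\kappa q/m$ visits.
\end{proof}

From now on we consider only stages that occur in the dissection of some multiset of $q$ visits. Moving visits inside the nodes of $H$ does not change the earlier stages on the branch leading to $H$. Hence every possible outcome of a prescribed refinement is again such a stage.

\subsection{The states}

An \emph{end} of $H$ is a function on $X$ of the form
\[
e(x,s')=\mathbf 1_Q(x)\,\mathbf 1_{s'=s}\,(x-a_Q)^\alpha ,
\]
where $Q$ is a node of $H$, $s$ is a component, and the degree $|\alpha|$ is at most $(2r+1)P$. We label ends by $(Q,s,\alpha)$. They play the role of multipoles, and there are $P^{\mathcal O(1)}$ of them.

\begin{definition}[state]\label{state}
A \emph{state} consists of a stage, a multiset $\Sigma$ of ordered pairs of ends of its histogram $H$, and an integer $0\le b\le P$, such that:
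\begin{enumerate}
\item[(i)] for each node $Q$ of $H$, the number of pairs with an end in $Q$ is at most the count of $Q$;
\item[(ii)] $\deg\Sigma+b\le(2r+1)P$, where $\deg\Sigma$ is the sum of the degrees of all the ends in $\Sigma$.
\end{enumerate}
\end{definition}

Let $\gamma$ be a tuple of walks whose visits realize $H$. Continue the dissection from the given stage, using these visits. Consider a step from $z=(x,s)$ to $z'=(y,s')$. If $x\ne y$, exactly one split parts $x$ from $y$. Let $Q\ni x$ and $Q'\ni y$ be the nodes at that split, and put
\[
K^\gamma(z,z';t)=\sum_{b'\ge0}t^{b'}K_{b'}^{Q,Q'}(x,y)_{ss'} .
\]
If $x=y$, put $K^\gamma(z,z';t)=K(0)_{ss'}$. Also put
\[
\omega_H(\gamma)=\prod_{Q}\E\prod_iW_{Q,i}^{\,c_{Q,i}} .
\]
Here $Q$ ranges over the visited nodes that are contained in, or equal to, a node of $H$. The exponent $c_{Q,i}$ is the number of visits to the $i$th child, or component, of $Q$.

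\begin{definition}[value of a state]
If $\Sigma=\{(e_1,e_1'),\dots,(e_j,e_j')\}$, the \emph{value} of the state is
\begin{equation}\label{value}
V(H,\Sigma,b)=[t^b]\sum_{\gamma}\omega_H(\gamma)\prod_{i=1}^je_i(\gamma_i^{\rm first})\,e_i'(\gamma_i^{\rm last})\prod_{\text{steps }(z,z')}K^\gamma(z,z';t).
\end{equation}
The sum is over all $\gamma=(\gamma_1,\dots,\gamma_j)$ that realize $H$, and $[t^b]$ extracts the coefficient of $t^b$. The scale and the mark are omitted from the notation.
\end{definition}

The value does not depend on the order of the pairs. We therefore introduce commuting variables $Y_{ee'}$, identify $\Sigma$ with the monomial $\prod_iY_{e_ie_i'}$, and extend $V$ linearly to polynomials in these variables. If (i) fails, then \eqref{value} is zero, because a walk can contribute only if it visits the nodes of its two ends.

\begin{lemma}[truncation]\label{truncation}
Write $\varphi_i=\sum_e\varphi_{i,e}\,e$ and $\psi_i=\sum_e\psi_{i,e}\,e$ in terms of the ends of the initial histogram $H_0$. Then
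\[
\Big|B_q-\sum_{b=0}^PV\Big(H_0,\ \prod_{i=1}^r\sum_{e,e'}\varphi_{i,e}\psi_{i,e'}Y_{ee'},\ b\Big)\Big|\le2^{q-P}B_q^+ .
\]
\end{lemma}

\begin{proof}
By independence, $\omega_{H_0}(\gamma)$ is the expectation in \eqref{walks}. Also $K^\gamma(z,z';1)=K(z,z')$. Hence the sum over all $b\ge0$ equals $B_q$. For a fixed $\gamma$, the coefficients of $\prod K^\gamma$ of degree greater than $P$ have total modulus at most
\[
2^{-P}\prod_{\rm steps}\ \sum_{b'\ge0}2^{b'}4^{-b'}K^+\le2^{q-P}\prod_{\rm steps}K^+
\]
by \eqref{expansion}. Summing over $\gamma$ gives the claim. The monomials that appear have $\deg\Sigma\le2rP$, so they satisfy (ii).
\end{proof}

Note that the truncation bounds the \emph{total} degree over all the steps. This is what makes the next count possible.

\begin{lemma}[number of states]\label{count}
Two states of scale $h$ that differ by a translation in $2h\Z^D$ have the same value. Up to these translations, the number of states of each scale is at most
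\[
\N=\exp(CP^\theta\log^2P).
\]
\end{lemma}

\begin{proof}
Such a translation maps nodes of side at most $2h$ to nodes. It commutes with the rules, and it preserves the expansions \eqref{expansion} and the laws of the $W_Q$. This proves the first claim.

For the count, translate $H$ into $[0,(2m+2)h)^D$. Let $E=C(P/m)\log P$ be the bound of Lemma~\ref{dissection}. There are $\mathcal O(m^D)$ possible nodes of side $h$ or $2h$, each with a count between $0$ and $q$. There are at most $E$ small nodes. Their sides are at least $h/\rho$, so each has $P^{\mathcal O(1)}$ choices of position, side and count. The mark has $\mathcal O(m)$ choices. Thus there are at most $\exp(C(m^D+E)\log P)$ stages.

Fix a stage. Call a pair of ends \emph{common} if neither end lies in a small node and both have degree at most $m$. There are $\mathcal O(m^{4D})$ different common pairs. By (i), each occurs at most $q$ times in $\Sigma$. Again by (i), at most $E$ pairs in $\Sigma$ have an end in a small node. By (ii), at most $(2r+1)P/m$ pairs have an end of degree greater than $m$. Each of these remaining pairs has $P^{\mathcal O(1)}$ choices. The logarithm of the number of states is therefore at most
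\[
C\Big(m^{4D}+\frac Pm\log P\Big)\log P\le CP^\theta\log^2P .\qedhere
\]
\end{proof}

\subsection{The operators}

The monomials that violate (i), or have $\deg\Sigma>(2r+1)P$, span an ideal. We discard them after every multiplication. By Lemma~\ref{count}, a polynomial attached to one stage then has at most $\N$ terms.

\begin{lemma}[M2M]\label{m2m}
Under rules 3, 4 and 5, the value of a state is a linear combination of values of states at the possible next stages. The coefficients can be found in $\N^{\mathcal O(1)}$ arithmetic operations.
\end{lemma}

\begin{proof}
Rule 5 does not change the value. For a refinement, sort the tuples $\gamma$ in \eqref{value} by the refined histogram $H'$ that they produce. There are $\N^{\mathcal O(1)}$ choices of $H'$. They can be listed by distributing the count of each refined node among its subnodes.

For a given $H'$ we have $\omega_H(\gamma)=\omega(H,H')\,\omega_{H'}(\gamma)$. Here $\omega(H,H')$ is the product of the moments of the nodes that were subdivided, and it is determined by $H'$. By the binomial theorem, each end $e$ of $H$ agrees on the nodes of $H'$ with a combination $\sum_fc_{ef}f$ of ends of $H'$ of no larger degree. The kernels $K^\gamma$ are unchanged. Therefore
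\[
V(H,\Sigma,b)=\sum_{H'}\omega(H,H')\ V\Big(H',\ \prod_{(e,e')\in\Sigma}\ \sum_{f,f'}c_{ef}c_{e'f'}Y_{ff'},\ b\Big).
\]
Condition (ii) is preserved. The product has at most $q$ factors, and each partial product has at most $\N$ terms.
\end{proof}

\begin{lemma}[M2L]\label{m2l}
Suppose that rule 1 or rule 6 splits $H$ into $H_1$ and $H_2$. Then $V(H,\Sigma,b)$ is a linear combination of products $V(H_1,\Sigma_1,b_1)\,V(H_2,\Sigma_2,b_2)$ of values of states. The coefficients can be found in $\N^{\mathcal O(1)}$ arithmetic operations.
\end{lemma}

\begin{proof}
We work modulo $t^{b+1}$. A step between the two sides is parted by the present split. Its kernel is therefore independent of the other visits, and has the form
\[
K^\gamma(z,z';t)=\sum_{f,f'}f(z)\,T_{ff'}(t)\,f'(z').
\]
The matrix $T$ is indexed by the ends of $H$ and is read off from \eqref{expansion}. It vanishes when $f$ and $f'$ are on the same side, and $T_{ff'}$ is divisible by $t^{\deg f+\deg f'}$. Let $Y$ be the matrix with entry $Y_{ff'}$ when $f$ and $f'$ are on the same side, and zero otherwise. Expand
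\begin{equation}\label{runs}
\prod_{(e,e')\in\Sigma}\Big(\sum_{j=0}^{q-1}Y(TY)^j\Big)_{ee'}=\sum_{\Sigma_1,\Sigma_2,b_0}c(\Sigma_1,\Sigma_2,b_0)\ \Sigma_1\Sigma_2\,t^{b_0},
\end{equation}
where $\Sigma_i$ is a monomial in the variables of $H_i$.

Each walk decomposes uniquely into maximal runs that stay on one side. The walks with $j+1$ runs correspond to the term $Y(TY)^j$, with one factor $Y$ for each run and one factor $T$ for each crossing. The tuple $\gamma$ realizes $H$ exactly when its runs on side $i$ realize $H_i$ for $i=1,2$. In that case $\omega_H=\omega_{H_1}\omega_{H_2}$. The kernels inside the runs on side $i$ depend only on the visits to that side. So for each monomial in \eqref{runs}, the sum over the runs factors, and
\[
V(H,\Sigma,b)=\sum_{\Sigma_1,\Sigma_2}\ \sum_{b_0+b_1+b_2=b}c(\Sigma_1,\Sigma_2,b_0)\,V(H_1,\Sigma_1,b_1)\,V(H_2,\Sigma_2,b_2).
\]
The divisibility of $T$ gives $\deg\Sigma_1+\deg\Sigma_2\le\deg\Sigma+b_0$, so (ii) is preserved. Finally, \eqref{runs} takes $P^{\mathcal O(1)}$ additions and multiplications of polynomials with at most $(P+1)\N^2$ terms.
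\end{proof}

\begin{lemma}[P2P]\label{p2p}
If $H$ is a single site, the value of a state can be found in $P^{\mathcal O(1)}$ arithmetic operations.
\end{lemma}

\begin{proof}
The value is zero unless $b=0$ and all ends have degree zero. In the remaining case an end is just a component. Let $c$ be the count, and let $W$ be the diagonal matrix formed by the random vector of the site. Then
\[
V(H,\Sigma,0)=\E\,[\tau^c]\prod_{(s,s')\in\Sigma}\big(\tau W(I-\tau K(0)W)^{-1}\big)_{ss'} .
\]
This is the expectation of a polynomial of degree $c\le P$ in $S$ variables. We expand it and insert the moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Evaluate the sum in Lemma~\ref{truncation} recursively by Lemmas \ref{m2m}--\ref{p2p}, storing one value for each translation class of states. The recursion terminates by Lemma~\ref{dissection}. There are at most $(n+1)\N$ classes, so it takes $n\N^{\mathcal O(1)}$ arithmetic operations and table searches.

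It remains to control the precision. When fully expanded, every number in the computation is a sum of $2^{{\rm poly}(n,P)}$ products. Each product has ${\rm poly}(n,P)$ factors, which are data or integers of modulus at most $2^{{\rm poly}(n,P)}$. We round the data once, to dyadic numbers with ${\rm poly}(n,P)$ bits, so that the result changes by at most $2^{-P}$. After that we compute exactly, and all numbers have ${\rm poly}(n,P)$ bits.
\end{proof}

\section{Summation of the series}\label{summation}

For strong scatterers the series \eqref{F} diverges at $\tau=1$. It can still be summed if the system remains stable while the strengths are increased from zero. Let $U_\delta$ be the complex $\delta$-neighborhood of $[0,1]$.

\begin{lemma}[summation, after Barvinok]\label{sum}
Fix $\delta>0$. There are constants $c,C>0$ with the following property. For each $J$ there are rationals $\lambda_0,\dots,\lambda_J$, computable in time ${\rm poly}(J)$ and with $|\lambda_q|\le C^q$, such that
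\[
\Big|F(1)-\sum_{q\le J}\lambda_qF_q\Big|\le C2^{-cJ}\sup_{U_\delta}|F|
\]
for every holomorphic function $F$ on $U_\delta$ with Taylor coefficients $F_q$ at $0$.
\end{lemma}

\begin{proof}
By \cite[Lemma 2.2.3]{Barvinok}, there is a real polynomial $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(1)=1$ that maps a closed disc $|z|\le R$, with $R>1$, into $U_\delta$. A small perturbation makes its coefficients rational. By Cauchy's estimate, the $j$th Taylor coefficient of $F\circ\vartheta$ is at most $R^{-j}\sup|F|$. Truncating this series at degree $J$ and setting $z=1$ gives the claim, with $\lambda_q=\sum_{j\le J}[z^j]\vartheta^q$.
\end{proof}

\begin{corollary}[finite $N$]
In the setting of Theorem~\ref{main}, fix $\delta>0$. Suppose that the series \eqref{F} extends holomorphically to $U_\delta$ with $|F|\le M$, and that $B_q^+\le M\Lambda^q$ for all $q$, where $M\ge1$ and $\Lambda\ge2$. Then, for $p\ge2$, $F(1)$ can be computed within $2^{-p}M$ in $n^C\exp(CP^\theta\log^2P)$ bit operations, where $P=\mathcal O(p\log\Lambda)$.
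\end{corollary}

\begin{proof}
Take $J=\mathcal O(p)$ in Lemma~\ref{sum}. Replacing $B_q$ by $\widetilde B_q$ adds an error of at most $M(C\Lambda)^J2^{-P}$.
\end{proof}

\section{FMM and random fractal sets}\label{fractal}

We now take $D=3$ and let $N\to\infty$. As in \cite{PD}, we use the infinite octree of $[0,1]^3$, in which every path from the root determines a point.

\begin{definition}[random super octree]
Every node divides its mass among its eight children according to a random probability vector. These vectors are independent, and their law depends only on the depth. The root has mass one. The masses define a random probability measure on the paths. We write $\mu$ for this measure and for its image in $[0,1]^3$. The tree is \emph{$\sigma$-regular} if there is a nonrandom constant $C_0$ such that, almost surely, every node of depth $j$ has mass at most $C_02^{-\sigma j}$.
\end{definition}

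\begin{example}
Let every occupied node keep a random set of at least three children, drawn from one fixed law with rational probabilities, and share its mass equally among them. The tree is $\sigma$-regular with $\sigma=\log_23$. Its occupancy in the sense of \cite{PD} is almost surely $\log_2$ of the mean number of children kept.
\end{example}

\begin{example}
Given a rational $d\in(1,3]$, choose $M_j\in\{2,\dots,8\}$ greedily, so that $M_1\cdots M_j$ stays within a constant factor of $2^{dj}$. Let every occupied node of depth $j-1$ keep $M_j$ uniformly chosen children, with equal masses. The tree is $d$-regular and has occupancy $d$.
\end{example}

In both examples neighboring cells may touch. Let $\Phi(x)=e^{ik|x|}/(4\pi|x|)$ and $L_\mu u(x)=\int\Phi(x-y)u(y)\,d\mu(y)$. Scattering of the plane wave $e^{ik\alpha\cdot x}$ by the potential $g\mu$ is described by
\begin{equation}\label{LS}
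u+gL_\mu u=e^{ik\alpha\cdot x},\qquad \A=-\frac g{4\pi}\int e^{-ik\alpha'\cdot y}u(y)\,d\mu(y).
\end{equation}
This is the continuum form of \eqref{system}, and $\A$ is the scattering amplitude in the direction $\alpha'$. Its mean is the coherent amplitude, and $\E|\A|^2$ is the mean differential cross section.

\begin{theorem}[random fractals]\label{thmfractal}
Fix a $\sigma$-regular random super octree with $\sigma>1$ and computable moments. Fix unit vectors $\alpha,\alpha'$ and numbers $k,g$, all computable in polynomial time, such that
\begin{equation}\label{passive}
k>0\ \text{ and }\ \operatorname{Im}g\le0,\qquad\text{or}\qquad k=0\ \text{ and }\ g\ge0 .
\end{equation}
Fix integers $r_1,r_2\ge0$, not both zero. For $p\ge2$, a deterministic algorithm computes $\E\big[\A^{r_1}\overline{\A}^{\,r_2}\big]$ within $2^{-p}$ in $\exp(Cp^{12/13}\log^2p)$ bit operations.
\end{theorem}

No smallness of $k$ or $g$ is required, and real $g$ is the lossless case. The threshold $\sigma>1$ is natural, since a set of dimension less than one in $\R^3$ has zero capacity.

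An open ball of radius $2^{-j}$ meets a bounded number of cells of depth $j$. Hence almost every $\mu$ belongs to the set $\mathcal M$ of probability measures on $[0,1]^3$ that satisfy
\begin{equation}\label{frostman}
\mu(B(x,\ell))\le C_1\ell^\sigma\quad\text{for all open balls }B(x,\ell),
\end{equation}
with a fixed $C_1$. The set $\mathcal M$ is weakly compact. Summing over dyadic shells gives
\begin{equation}\label{kato}
\int_{B(x,\ell)}|x-y|^{-s}\,d\mu(y)\le C_s\,\ell^{\sigma-s}\qquad(0\le s<\sigma).
\end{equation}

\begin{lemma}[uniform stability]\label{stable}
Assume \eqref{passive}. There is $\delta>0$ such that the operators $I+\tau gL_\mu$ on $C([0,1]^3)$ have uniformly bounded inverses for $\mu\in\mathcal M$ and $\tau\in U_\delta$.
\end{lemma}

\begin{proof}
By \eqref{kato}, $L_\mu$ is approximated in norm, uniformly on $\mathcal M$, by the operators obtained by cutting off the singularity of $\Phi$ continuously. It follows that all the $L_\mu$ map the unit ball into one compact set. It also follows that $L_{\mu_j}u_j\to L_\mu u$ uniformly whenever $\mu_j\to\mu$ weakly and $u_j\to u$ uniformly.

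By the Fredholm alternative and a Neumann series, it is enough to bound $I+\tau gL_\mu$ uniformly from below for $\tau\in[0,1]$. Suppose this fails. Passing to a subsequential limit, we obtain $\mu\in\mathcal M$, $g'=\tau g$ and a continuous $u\ne0$ with $u=-g'L_\mu u$. Extend $u$ to $\R^3$ by this formula, and put $\nu=u\mu$. Then $g'\ne0$, $\nu\ne0$, and
\[
\iint\Phi(x-y)\,d\nu(y)\,d\bar\nu(x)=-\frac1{g'}\int|u|^2\,d\mu .
\]
If $k=0$, the left side is nonnegative and the right side is negative, a contradiction. If $k>0$, the imaginary part of the right side is at most zero, while that of the left side is
\[
\frac k{16\pi^2}\int_{|\beta|=1}\Big|\int e^{-ik\beta\cdot y}\,d\nu(y)\Big|^2d\beta .
\]
So the far field of $u$ vanishes, and $u$ has compact support by Rellich's lemma \cite{CK}. Moreover $-\Delta u=u\eta$, where $\eta=k^2dx-g'\mu$.

We show that this forces $u=0$. For $s>0$ and $x=(x_1,x')$, put
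\[
G_s(x)=\frac1{4\pi}\Big(\frac1{|x|}-\int_0^se^{-tx_1}J_0(t|x'|)\,dt\Big),
\]
where $J_0$ is the Bessel function. The integral is harmonic on $\R^3$, so $G_s$ is a fundamental solution of $-\Delta$. We claim that
\begin{equation}\label{carleman}
|G_s(x)|\le Ce^{-sx_1}/|x|,
\end{equation}
with $C$ independent of $s$. For $x_1>0$ we have $4\pi G_s(x)=\int_s^\infty e^{-tx_1}J_0(t|x'|)\,dt$. For $x_1\le0$ we use the integral over $[0,s]$, and $1/|x|\le e^{-sx_1}/|x|$. In both cases the exponential is monotone in $t$, with maximum $e^{-sx_1}$. The bound $|J_0|\le1$ shows that the integral is at most $e^{-sx_1}/|x_1|$ in modulus. Since $J_0$ has a bounded primitive, the second mean value theorem also bounds it by $Ce^{-sx_1}/|x'|$. This proves \eqref{carleman}.

Choose a point of $\operatorname{supp}u$ at maximal distance $R$ from the origin, and rotate the coordinates so that it is $(R,0,0)$. The cap $\Omega=\{x\in\operatorname{supp}u:x_1>R-\ell\}$ has diameter tending to zero with $\ell$. As $u$ has compact support, $u=G_s*(u\eta)$. Hence
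\[
e^{sx_1}|u(x)|\le C\int\frac{e^{sy_1}|u(y)|}{|x-y|}\,d|\eta|(y).
\]
Let $m_s=\sup_\Omega e^{sx_1}|u(x)|$. By \eqref{frostman} and \eqref{kato}, we can fix $\ell$ so small that $\Omega$ contributes at most $m_s/2$ to the right side, for every $s$. The rest contributes at most $C'e^{s(R-\ell)}$, with $C'$ independent of $s$. Thus $m_s\le2C'e^{s(R-\ell)}$. Letting $s\to\infty$ shows that $u=0$ for $x_1>R-\ell$, which contradicts the choice of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfractal}]
Let $\A(\tau)$ be the amplitude for the strength $\tau g$. By Lemma~\ref{stable}, the function
\[
F_\infty(\tau)=\E\Big[\A(\tau)^{r_1}\,\overline{\A(\bar\tau)}^{\,r_2}\Big]
\]
is holomorphic and bounded on $U_\delta$. By Lemma~\ref{sum}, it is enough to compute its Taylor coefficients $F_q$ for $q\le J$ within $2^{-p}C^{-J}$, where $J=\mathcal O(p)$.

\emph{The finite problem.} Truncate the tree at depth $n$, and take $S=2$ and $r=r_1+r_2$. Both components of a site have the mass of its cell as their strength. Put $K(0)=0$ and
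\[
K(x)=\operatorname{diag}\big(-g\Phi(2^{-n}x),\ -\overline{g\Phi(2^{-n}x)}\big)\qquad(x\ne0).
\]
For $i\le r_1$, let $\varphi_i$ and $\psi_i$ be supported on the first component. There they are the Taylor polynomials of degree $P$ of $-\frac g{4\pi}e^{-ik\alpha'\cdot y}$ and $e^{ik\alpha\cdot y}$, evaluated at $y=2^{-n}x$. For $i>r_1$, use the conjugate polynomials on the second component.

\emph{Admissibility.} Take $\kappa=30$. For separated nodes that are not both sites, write $x-y=z_0+v$ with $z_0=a_Q-a_{Q'}$. Then $|v|\le|z_0|/8$. If $v\neq0$, the roots of the quadratic $t\mapsto(z_0+tv)\cdot(z_0+tv)$ have modulus $|z_0|/|v|\ge8$. So $K(z_0+tv)$ extends holomorphically to $|t|\le4$, where it is bounded by $C2^n/|z_0|$. Its Taylor terms in $t$ give \eqref{expansion}, with $K^+(x)=C2^n/|x|$ and $K^+(0)=0$. Their coefficients are computable by power series arithmetic.

\emph{Discretization.} For a path $y$, let $y_n$ be the lowest corner of its cell of depth $n$. Put $\Phi_n(x,y)=\Phi(x_n-y_n)$ if $x_n\ne y_n$, and $\Phi_n(x,y)=0$ otherwise. Let $\beta=(\sigma-1)/2\in(0,1]$. If $|x-y|<10\cdot2^{-n}$, we use $|\Phi_n|\le2^n$. Otherwise we use
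\[
|\Phi(x-y)-\Phi_n(x,y)|\le C2^{-n}|x-y|^{-2}\le C2^{-\beta n}|x-y|^{-1-\beta}.
\]
With \eqref{kato}, these bounds give
\[
\sup_x\int|\Phi(x-y)-\Phi_n(x,y)|\,d\mu(y)\le C2^{-\beta n}.
\]
The same estimate with $k=0$ shows that $\sum_yK^+(x-y)\xi(y,s)\le C$, and hence $B_q^+\le C^q$. The plane waves at $y$ differ from their Taylor polynomials at $y_n$ by at most $C(2^{-n}+2^{-P})$.

Now $F_q$ is the expectation of a sum of at most $2^q$ products of iterated integrals, each product having $q$ integrations in total. Replacing $\Phi$ by $\Phi_n$, and the plane waves by their polynomials, turns $F_q$ into $B_q$. Making the replacements one at a time gives $|F_q-B_q|\le C^q(2^{-\beta n}+2^{-P})$.

By Theorem~\ref{main}, $\widetilde B_q$ satisfies the same bound, with a larger $C$. It therefore suffices to take $n$ and $P$ to be large constant multiples of $p$. Since $\theta=12/13$ for $D=3$, the cost is as claimed.
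\end{proof}

\section{FMM and random lattices}\label{lattice}

We turn to the full tree. Give the edge from $x$ to $x+\mathbf e_s$ in $\Z^D$ a conductance $a(x,s)\in[\lambda,1]$, where $\lambda>0$. The conductances are independent and identically distributed. Let $\nabla$ be the forward difference gradient and $\nabla^*$ its adjoint. The \emph{effective conductivity} is
\[
a_{\rm hom}=\E\big[\mathbf e_1\cdot a(\mathbf e_1+\nabla\chi)\big],
\]
where $\nabla\chi$ is the stationary, square integrable, mean zero gradient field with $\nabla^*a(\mathbf e_1+\nabla\chi)=0$.

\begin{theorem}[effective conductivity]\label{thmlattice}
Fix $D\ge2$, $\lambda>0$, and a law on $[\lambda,1]$ with computable moments. For $p\ge2$, a deterministic algorithm computes $a_{\rm hom}$ within $2^{-p}$ in $\exp(Cp^{\theta}\log^3p)$ bit operations, where $\theta=4D/(4D+1)$.
\end{theorem}

This applies, for example, to every two-phase mixture with positive rational conductances and rational volume fractions.

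For $0<\zeta\le1$, let $K=\nabla(\zeta+\nabla^*\nabla)^{-1}\nabla^*$. Thus $S=D$ and
\begin{equation}\label{fourier}
K(x)_{ss'}=\frac1{(2\pi)^D}\int_{[-\pi,\pi]^D}e^{ix\cdot\phi}\,\frac{(e^{i\phi_s}-1)(e^{-i\phi_{s'}}-1)}{\zeta+\sum_j(2-2\cos\phi_j)}\,d\phi .
\end{equation}

\begin{lemma}[lattice kernel]\label{latticekernel}
The kernel $K$ is admissible with $K^+(x)=C(1+|x|)^{-D}$, where $C$ and $\kappa$ depend only on $D$. If $\zeta\ge2^{-n}$ is a power of two, its expansions are computable.
\end{lemma}

\begin{proof}
Clearly $|K(0)|\le1$. Let $x\ne0$. By symmetry of the argument we may assume $x_1=\max_j|x_j|$. A difference $\nabla^\alpha$ multiplies the integrand of \eqref{fourier} by $\prod_j(e^{i\phi_j}-1)^{\alpha_j}$.

Move the contour of $\phi_1$ to $\phi_1+ic|\phi|$, where $c=1/(\pi\sqrt D)$. The vertical sides cancel by periodicity. For $0\le y\le c|\phi|\le1$ we have
\[
\operatorname{Re}\big(2-2\cos(\phi_1+iy)\big)\ge2-2\cos\phi_1-2y^2 .
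\]
So, between the two contours, the denominator has real part at least $\zeta+(4/\pi^2-2c^2)|\phi|^2\ge\zeta+3|\phi|^2/\pi^2$. On the new contour, each factor $e^{\pm i\phi_j}-1$ is $\mathcal O(|\phi|)$, and the exponential has modulus $e^{-cx_1|\phi|}$. With $b=|\alpha|$ we obtain
\begin{equation}\label{differences}
|\nabla^\alpha K(x)|\le C^{b+1}\int_{\R^D}|\phi|^be^{-cx_1|\phi|}\,d\phi\le C^{b+1}\,b!\,|x|^{-b-D}.
\end{equation}

For separated nodes that are not both sites, let $z_0$ be the lowest corner of the box $Q-Q'$. Write $x-y=z_0+v$, so that $v$ has nonnegative integer entries. Newton's formula gives the finite expansion
\[
K(z_0+v)=\sum_{b\ge0}K_b,\qquad K_b=\sum_{|\alpha|=b}\binom v\alpha\nabla^\alpha K(z_0).
\]
Since $\sum_{|\alpha|=b}\binom v\alpha\le|v|_1^b/b!$, inequality \eqref{differences} gives $|K_b|\le C|z_0|^{-D}(C|v|_1/|z_0|)^b$. For large $\kappa$ this is \eqref{expansion}.

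For computability, it suffices to evaluate $K(x)$ within $2^{-w}$ in time polynomial in $w$, $n$ and $\log(2+|x|)$. Put $\ell=1/(1+|x|)$ and use the new contour, parametrized by real $\phi$. Up to an error $\mathcal O(2^{-w})$, we may omit the regions $|\phi|<2^{-w}$ and $|\phi|>Cw\ell$. Around each remaining $\phi$, the integrand is holomorphic and uniformly bounded on a polydisc of radius $c'\min(|\phi|,\ell)$, for a fixed $c'>0$. Dyadic subdivision covers the remaining region by $\mathcal O(w^D)$ cubes whose sides are a small fixed fraction of this radius. On each cube we integrate the Taylor polynomial of degree $\mathcal O(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlattice}]
Let $\chi_\zeta$ be the stationary solution of $\zeta\chi_\zeta+\nabla^*a(\mathbf e_1+\nabla\chi_\zeta)=0$. For i.i.d.\ conductances in $[\lambda,1]$ and small $\zeta$, Gloria and Otto \cite{GO} proved that $\E|\nabla\chi_\zeta-\nabla\chi|^2\le C\zeta|\log\zeta|^C$ if $D=2$, with better rates if $D\ge3$. We only need the consequence
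\[
|a_\zeta-a_{\rm hom}|\le C\zeta^{1/4},\qquad a_\zeta=\E\big[\mathbf e_1\cdot a(\mathbf e_1+\nabla\chi_\zeta)\big].
\]
Choose a power of two $\zeta=2^{-\mathcal O(p)}$ that makes this error at most $2^{-p-2}$.

\emph{The series.} Put $\xi=1-a\in[0,1-\lambda]$. The equation for $\chi_\zeta$ gives $\nabla\chi_\zeta=K\xi(\mathbf e_1+\nabla\chi_\zeta)$. The symbol of $K$ has norm at most one, so $K$ is a contraction on square integrable stationary fields. Since $\E\nabla\chi_\zeta=0$,
\[
a_\zeta=1-\sum_{q\ge1}\beta_q,\qquad\beta_q=\E\big[\mathbf e_1\cdot\xi(K\xi)^{q-1}\mathbf e_1\big],\qquad|\beta_q|\le(1-\lambda)^q .
\]
So it is enough to compute $\beta_q$ for $q\le J$ within $2^{-p-1}/J$, where $J=\mathcal O(p)$.

\emph{The finite box.} The field $\xi$ on $Z$ is a cascade in which only the sites are random. Take $r=1$, and let $\varphi_1=\psi_1$ be the indicator of the first component. Then $\beta_q$ is the sum \eqref{walks} over the walks in $\Z^D$ that start at the origin. In $B_q/N$, each such walk is weighted by $1/N$ times the number of its translates that lie in $Z$. This weight lies between $1-2^{-n}\sum_{\rm steps}|x-y|_1$ and $1$.

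The kernel of $(\zeta+\nabla^*\nabla)^{-1}$ is nonnegative, with total mass $1/\zeta$ and second moment $2D/\zeta^2$. Hence $\sum_x(1+|x|_1)|K(x)|\le C\zeta^{-2}$, and
\[
|B_q/N-\beta_q|\le2^{-n}(C\zeta^{-2})^q .
\]
A depth $n=\mathcal O(p^2)$ makes this error small enough.

\emph{The cost.} By Lemma~\ref{latticekernel}, $\sum_{y\in Z}K^+(x-y)\le Cn$, and therefore $B_q^+\le N(Cn)^q$. Theorem~\ref{main} gives $B_q/N$ within $2^{-P}(Cn)^q$, so $P=\mathcal O(p\log p)$ suffices. The cost is $n^C\exp(CP^\theta\log^2P)\le\exp(Cp^\theta\log^3p)$.
\end{proof}

\section{Conclusion}

We have shown that the FMM can operate on the law of a random tree. For cascades with computable moments and admissible kernels, the averaged Born term of order $q$ is approximated at a cost polynomial in the depth of the tree, and subexponential in $q$ and the expansion order. This gives deterministic algorithms of cost $\varepsilon^{-o(1)}$ for scattering by penetrable $\sigma$-regular random fractals with $\sigma>1$, and for the effective conductivity of uniformly elliptic i.i.d.\ lattices. In these problems, neither the number of particles nor the number of samples forces a cost that is a power of $1/\varepsilon$.

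The results have limits. The exponent $12/13$ and the constants are too large for the algorithm, as described, to compete with sampling at ordinary accuracies. In Theorem~\ref{thmfractal} the constants come from a compactness argument, so we have no explicit dependence on $k$ and $g$. That theorem does not cover the sound-soft limit $g\to\infty$. Nor does it cover independent fractal percolation, whose masses have no uniform bound; for that model we compute the Born terms but have not summed the series. We do not know whether a cost polynomial in $\log(1/\varepsilon)$ is possible.

\end{document}
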